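# Graphical limits of m-accretive operators and a characterization of reflexivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider m-accretive operators on a common closed convex domain whose minimal values are uniformly bounded on bounded sets. In a reflexive space, their graphical limit always has an m-accretive extension. In every non-reflexive space, this fails for some equivalent norm. The same dichotomy holds for the existence of firmly nonexpansive retractions onto nonexpansive retracts. It also holds for the generation of contraction semigroups on such retracts, provided that the orbits are Lipschitz, uniformly for bounded sets of initial values. In particular, every nonexpansive retract of a smooth reflexive space is a sunny nonexpansive retract.

**Keywords:** m-accretive operator, graphical limit, reflexivity, sunny nonexpansive retraction, nonlinear semigroup

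**MSC:** 47H06, 47H09, 47H20, 46B10, 49J53

## 1 Introduction

Answering a question from [1], Wachsmuth [18] constructed maximally monotone operators on $\ell^2$ whose graphical limit consists of a single point. In a Hilbert space this loss can be repaired: by Zorn's lemma and Minty's theorem, the limit has an extension with an everywhere defined resolvent. For accretive operators in Banach spaces the argument breaks down, since a maximal accretive operator need not be m-accretive [8, 9]. We determine the spaces in which the limit of a bounded family can be repaired, and we treat two related extension problems.

All spaces are real. For $\lambda>0$ we put
$$[p,q]_\lambda:=\lambda^{-1}\big(\|p+\lambda q\|-\|p\|\big).$$
This is nondecreasing in $\lambda$, and $[p,q]_0$ denotes its limit as $\lambda\searrow0$. An operator $A\subset X\times X$ is *accretive* if $[x-x',w-w']_\lambda\ge0$ for all $(x,w),(x',w')\in A$ and $\lambda>0$. It is *m-accretive* if, in addition, $I+A$ is surjective. With $|Ax|:=\inf\{\|w\|:w\in Ax\}$, the resolvents satisfy $\|(I+\lambda A)^{-1}x-x\|\le\lambda|Ax|$. A map $J$ is *firmly nonexpansive* if $J^{-1}-I$ is accretive. The *inner graphical limit* of $(A_n)$ consists of the norm limits of sequences $(x_n,w_n)\in A_n$. For a semigroup $S$ of nonexpansive maps we set
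$$L(z):=\sup_{t>0}t^{-1}\|S(t)z-z\|.$$

**Theorem 1.** *For a Banach space $X$, the following are equivalent. Assertions (ii)–(iv) are required to hold for every equivalent norm.*

1. *(i) $X$ is reflexive.*
2. *(ii) Let $A_n$ be m-accretive operators with a common closed convex domain $C$, such that $\sup_n|A_nx|$ is bounded on bounded subsets of $C$. Then their inner graphical limit has an m-accretive extension.*
3. *(iii) Every nonexpansive retract of $X$ is the range of a firmly nonexpansive retraction.*
4. *(iv) Let $S$ be a contraction semigroup on a nonexpansive retract $C$ of $X$, such that $L$ is bounded on bounded sets. Then there is an m-accretive operator $A$ with $\overline{\operatorname{dom}A}=C$ and $S(t)z=\lim_n(I+\frac tnA)^{-n}z$ for all $z\in C$, $t\ge0$.*

The retracts need not be convex, and $X$ need not be separable.

The earlier results known to us rely on compactness or on special properties of the duality map. Generation theorems are due to Kōmura [12] in Hilbert spaces, to Crandall and Liggett [9] in finite dimensions, to Baillon [2] in uniformly smooth spaces, and to Reich [17] in reflexive spaces with a uniformly Gâteaux differentiable norm. These theorems allow non-Lipschitz orbits, which (iv) does not. Firmly nonexpansive and sunny retractions were studied by Bruck [6] and Reich [16, 17]; see [14] for a survey. Their existence was known, for instance, under uniform Gâteaux differentiability. Corollary 7 needs no assumption on the norm for the former, and only smoothness for the latter. Limits of maximally monotone operators in reflexive spaces are studied in [11].

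The difficulty is that firm nonexpansiveness is not a convex condition, so we cannot simply take a weak limit of resolvents. Section 2 proves a selection theorem for semigroups which replaces this step. It combines minimal compact families of nonexpansive maps, as in Bruck [7], with Blackwell's approachability argument [5] and Bénilan's inequality [4]. Section 3 contains the positive results and Section 4 the counterexamples.

We use three standard facts, see [10]. A reflexive space has an equivalent Fréchet differentiable norm. A weakly compact convex set is the closed convex hull of its strongly exposed points. On a non-reflexive space, some functional does not attain its norm.

## 2 Semigroups in compact families of nonexpansive maps

In this section and the next, $X$ is reflexive and $\mathbb T:=\{1,\frac12,\frac14,\dots\}$. Let $\Xi$ be an index set. For each $\xi\in\Xi$ we are given a nonempty bounded closed convex set $B_\xi\subset X$, a nonexpansive retraction $R^\xi$ of $B_\xi$ onto a subset $C_\xi$, and a number $M_\xi\ge0$.

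For $t\in\mathbb T$, let $\mathcal F_t$ consist of the families $F=(F^\xi)_{\xi\in\Xi}$ of nonexpansive maps $F^\xi\colon C_\xi\to B_\xi$ with
$$\|F^\xi y-y\|\le M_\xi t\qquad\forall y\in C_\xi .$$
This set is compact for pointwise weak convergence. Families are composed componentwise. A *system* is a collection $(\mathcal N_t)_{t\in\mathbb T}$ of nonempty closed sets $\mathcal N_t\subset\mathcal F_t$ such that, for $F,G\in\mathcal N_t$,
$$RF\in\mathcal N_t,\qquad\text{and}\qquad FRG\in\mathcal N_{2t}\ \text{ if }t\le\tfrac12 .$$

**Theorem 2.** *Every system contains elements $U_t\in\mathcal N_t$ with $RU_t=U_t$ for all $t\in\mathbb T$ and $U_{2t}=U_tU_t$ for $t\le\frac12$.*

By compactness and Zorn's lemma, we may assume that the system is minimal with respect to inclusion. It suffices to show that each $\mathcal N_t$ is then a singleton. We fix one index $\xi$ and omit it from the notation. Minimality has the following consequence.

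> $(*)$ If $\mathcal P\subset\mathcal N_{2t}$ is closed, satisfies $R\mathcal P\subset\mathcal P$, and contains $FRG$ for all $F,G\in\mathcal N_t$, then $\mathcal P=\mathcal N_{2t}$.

Indeed, replacing $\mathcal N_{2t}$ by $\mathcal P$ gives a system.

The first lemma shows that a velocity which is realized by some elements constrains all of them.

**Lemma 3.** *Let $a\in C$, $v\in X$ and $\varepsilon>0$. Suppose that there are $t_k\to0$ in $\mathbb T$, $z_k\to a$ in $C$ and $F_k\in R\mathcal N_{t_k}$ with $\|F_kz_k-z_k-t_kv\|\le\varepsilon t_k$. Then*
$$\|Gy-a\|\le\|y-a\|+t[y-a,v]_\lambda+\varepsilon t+\frac{Mt^2}{\lambda}\tag{1}$$
*for all $t\in\mathbb T$, $G\in\mathcal N_t$, $y\in C$ and $\lambda>0$.*

*Proof.* Fix $\lambda$, and let $\mathcal N'_t$ be the set of $G\in\mathcal N_t$ which satisfy (1) for all $y\in C$. By minimality, it is enough to show that these sets form a system.

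They are closed, and they are invariant under $R$ because $Ra=a$. The bracket is $2/\lambda$-Lipschitz in its first argument, and $\|RGy-y\|\le Mt$. Hence, for $F,G\in\mathcal N_t'$,
$$\|FRGy-a\|\le\|y-a\|+2t[y-a,v]_\lambda+2\varepsilon t+\frac{4Mt^2}{\lambda},$$
that is, $FRG\in\mathcal N'_{2t}$.

It remains to show $\mathcal N'_t\ne\emptyset$. Let $t_k\le t$, $m:=t/t_k$ and $y_j:=F_k^jy$. We have $F_k^m\in\mathcal N_t$ and
$$\|y_j-z_k-t_kv\|\le\|y_{j-1}-z_k\|+\varepsilon t_k .$$
Convexity of the norm gives $\|p\|-\|p-t_kv\|\le t_k[p,v]_\lambda$ for all $p$. Together with $\|y_j-y\|\le Mjt_k$, this yields
$$\|y_j-z_k\|\le\|y_{j-1}-z_k\|+t_k[y-z_k,v]_\lambda+\varepsilon t_k+\frac{2Mjt_k^2}{\lambda}.$$
Summing over $j=1,\dots,m$, we obtain
$$\|F_k^my-z_k\|\le\|y-z_k\|+t[y-z_k,v]_\lambda+\varepsilon t+\frac{Mt(t+t_k)}{\lambda}.$$
Thus every cluster point of $(F_k^{t/t_k})_k$ belongs to $\mathcal N_t'$. ∎

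We equip $Y:=X\times\mathbb R$ with the maximum norm and set $K_0:=\{v:\|v\|\le M\}\times[0,2M]$. For $z\in C$ and $t\in\mathbb T$, let $E(z,t)$ be the set of all $(v,c)\in K_0$ such that
$$z+tv=Fz\ \text{ for some }F\in R\mathcal N_t,\qquad \|Gz-z-tv\|\le ct\ \text{ for all }G\in\mathcal N_t .$$
So $v$ is the velocity of one step, and $c$ bounds the deviation of all other steps. The set $E(z,t)$ is nonempty, since $c=2M$ is always admissible. Our aim is to show that $c$ can be made arbitrarily small.

An interval $[s,s+\theta]$ is *dyadic* if $\theta\in\mathbb T$ and $s\in\theta\mathbb Z$.

**Lemma 4.** *Let $[0,t]$, $t\in\mathbb T$, be divided into finitely many consecutive dyadic intervals of lengths $\theta_0,\theta_1,\dots$. If $z_0=z$, $(v_j,c_j)\in E(z_j,\theta_j)$ and $z_{j+1}=z_j+\theta_jv_j$, then*
$$t^{-1}\sum\nolimits_j\theta_j(v_j,c_j)\in E(z,t).$$

*Proof.* By successively merging the two halves of a dyadic interval, it suffices to treat two intervals of length $\theta=t/2$. The composition of the two corresponding maps lies in $R\mathcal N_t$ and sends $z$ to $z_2$. For $F,G\in\mathcal N_\theta$,
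$$\|FRGz-z_2\|\le\|Gz-z_1\|+\|Fz_1-z_2\|\le(c_0+c_1)\theta .$$
Now apply $(*)$ to $\mathcal P=\{G\in\mathcal N_t:\|Gz-z_2\|\le(c_0+c_1)\theta\}$. ∎

We call a nonempty closed convex set $K\subset K_0$ *attainable* if $\operatorname{dist}(E(z,t),K)=0$ for all $(z,t)$. The next lemma is a version of Blackwell's criterion [5] with adaptive step sizes.

**Lemma 5.** *A nonempty closed convex set $K\subset K_0$ is attainable if and only if*
$$\inf\nolimits_{E(z,t)}\ell\le\max\nolimits_K\ell\qquad\forall \ell\in Y^*,\ z\in C,\ t\in\mathbb T.\tag{2}$$
*Consequently, the intersection of a chain of attainable sets is attainable.*

*Proof.* Necessity is clear, and (2) passes to the intersection of a chain by weak compactness.

Assume (2). Let $q$ be the square of an equivalent Fréchet differentiable norm on $Y$. Since $q$ is convex, $q'$ is continuous. Fix $(z,t)$ and $\varepsilon>0$, and start with $s_0=0$, $z_0=z$ and $r_0=0\in Y$. As long as $s_j<t$, let $\theta_j$ be the largest $\theta\in\mathbb T$ such that $\theta\le t$, $s_j\in\theta\mathbb Z$ and
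$$q(r_j+\theta d)\le q(r_j)+\theta\,q'(r_j)d+\varepsilon\theta\qquad\forall d\in K_0-K_0.\tag{3}$$
By (2), there are $e_j=(v_j,c_j)\in E(z_j,\theta_j)$ and $k_j\in K$ with $q'(r_j)(e_j-k_j)\le\varepsilon$. We put
$$s_{j+1}:=s_j+\theta_j,\qquad z_{j+1}:=z_j+\theta_jv_j,\qquad r_{j+1}:=r_j+\theta_j(e_j-k_j).$$
Then $s_{j+1}\le t$ and $q(r_{j+1})\le q(r_j)+2\varepsilon\theta_j$.

Suppose that the construction does not terminate. Then $\theta_j\to0$ and $(r_j)$ converges. By continuity of $q'$ at the limit, there is $\theta_*>0$ such that (3) holds for all $\theta\le\theta_*$ and all large $j$. For large $j$, the maximality of $\theta_j$ therefore forces $s_j\notin2\theta_j\mathbb Z$. This gives $s_{j+1}\in2\theta_j\mathbb Z$ and hence $\theta_{j+1}\ge2\theta_j$, a contradiction.

So $s_N=t$ for some $N$, and $q(r_N)\le2\varepsilon t$. By Lemma 4 and the convexity of $K$, we have $r_N/t\in E(z,t)-K$. Since $\varepsilon$ was arbitrary, $K$ is attainable. ∎

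*Proof of Theorem 2.* Consider the attainable sets $K$ with the property
$$(v,c)\in K\ \Longrightarrow\ (v,0)\in K.\tag{4}$$
The set $K_0$ is one of them. By Lemma 5 and Zorn's lemma, there is a minimal one, which we call $K$.

We claim that $K\subset X\times\{0\}$. Then every $E(z,t)$ contains points with arbitrarily small $c$, so all $G\in\mathcal N_t$ agree at $z$. As $\xi$ was arbitrary, this proves the theorem.

Suppose that the claim is false. Then $K$ has a point $(v,c_*)$ with $c_*>0$ which is strongly exposed by some $\ell\in Y^*$. Put $\mu:=\ell(v,c_*)=\max_K\ell$. Property (4) implies $\ell(0,1)>0$.

*Step 1: choice of parameters.* Choose a power of two $n$ and $\varepsilon>0$ such that
$$\frac M{\sqrt n}+\rho\le\frac{c_*}4,\qquad\text{where }\rho:=\frac{5M}n+4\varepsilon,\tag{5}$$
and set $N:=n^2$. Next, choose $\eta>0$ such that every $k\in K$ with $\ell(k)>\mu-4N\eta$ lies within distance $\varepsilon$ of $(v,c_*)$.

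The set $K':=K\cap\{\ell\le\mu-\eta\}$ contains $(v,0)$, satisfies (4), and is a proper subset of $K$. Hence it is not attainable. We fix $(z,t)$ and $\delta>0$ with
$$\operatorname{dist}(E(z,t),K')>\delta,\qquad\delta\le\varepsilon,\qquad\delta\|\ell\|\le\eta .$$
For all $(y,s)\in C\times\mathbb T$, let
$$E'(y,s):=\{e\in E(y,s):\operatorname{dist}(e,K)<\delta\}.$$
These sets are nonempty. Lemma 4 remains true for them, because $K$ is convex. Moreover,
$$\ell\le\mu+\eta\ \text{ on every }E'(y,s),\qquad \ell>\mu-2\eta\ \text{ on }E'(z,t).\tag{6}$$
We call $(y,s)$ *rigid* if $\ell>\mu-3N\eta$ on $E'(y,s)$. The choice of $\eta$ and $\delta$ gives
$$\|e-(v,c_*)\|\le2\varepsilon\qquad\forall e\in E'(y,s)\quad\text{if $(y,s)$ is rigid.}\tag{7}$$

*Step 2: points with velocity $v$.* If $(y,s)$ is rigid, then there is a rigid pair $(y',s/2)$ with $\|y'-y\|\le Ms/2$. Indeed, if $(y,s/2)$ is not rigid, choose $(v',c')\in E'(y,s/2)$ with $\ell(v',c')\le\mu-3N\eta$. Then $(y+\frac s2v',\frac s2)$ is rigid by Lemma 4.

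Iterating this, we find rigid pairs whose time components tend to zero and whose base points converge to some $a\in C$ with $\|a-y\|\le Ms$. By (7), Lemma 3 applies to $a$, $v$ and $2\varepsilon$.

Now let $\theta:=t/N$ and $\lambda:=t/n$. Starting from $z_0=z$, choose $(v_j,c_j)\in E'(z_j,\theta)$ and set $z_{j+1}:=z_j+\theta v_j$ for $j<N$. Each pair $(z_j,\theta)$ with $j<N$ is rigid. Otherwise, we could use an element with $\ell\le\mu-3N\eta$ in step $j$ and continue with arbitrary elements of the sets $E'$. By Lemma 4 and the first part of (6), this would give a point of $E'(z,t)$ with $\ell\le\mu-2\eta$, contradicting the second part. In particular, $\|v_j-v\|\le2\varepsilon$ for all $j<N$.

For $i=1,\dots,n$, let $a_i$ be the point obtained above from the rigid pair $(z_{in-1},\theta)$, and let $a_0:=z$. Then $\|a_i-z_{in}\|\le2M\theta$, and
$$\|a_i-z\|\le M\lambda i,\qquad\|a_i-\lambda v-a_{i-1}\|\le4M\theta+2\varepsilon\lambda.\tag{8}$$

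*Step 3: all elements of $\mathcal N_t$ follow these points.* Define
$$d_i(y):=\|y-a_i\|\quad(0\le i\le n),\qquad d_i(y):=\|y-z\|+M\lambda|i|\quad(i<0).$$
For $G\in\mathcal N_\theta$, $y\in C$ and $i\le n$ we have
$$d_i(Gy)\le\Big(1-\frac1n\Big)d_i(y)+\frac1n\,d_{i-1}(y)+\rho\theta .$$
For $i\ge1$ this follows from (1) and (8). For $i\le0$ it follows from $\|Gy-y\|\le M\theta$.

The functions $d_i$ are weakly lower semicontinuous and satisfy $d_i\circ R\le d_i$. Let $b_m$ be a binomial random variable with parameters $m$ and $1/n$. Applying $(*)$ successively for $m=2,4,\dots,N$, we get
$$d_i(Gy)\le\mathbb E\,d_{i-b_m}(y)+\rho m\theta\qquad\forall G\in\mathcal N_{m\theta},\ y\in C,\ i\le n.$$
We take $m=N$, $i=n$ and $y=z$. The variable $b_N$ has mean $n$ and variance at most $n$, and (8) gives $d_i(z)\le M\lambda|i|$ for all $i\le n$. Thus, by (5),
$$\|Gz-a_n\|\le M\lambda\sqrt n+\rho t\le\frac{c_*t}{4}\qquad\forall G\in\mathcal N_t.\tag{9}$$

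*Step 4: the contradiction.* Take $(v',c')\in E'(z,t)$ and a point $(v'',c'')\in K$ at distance less than $\delta$ from it. Since $(v'',c'')\notin K'$, we have $c''\ge c_*-\varepsilon\ge c_*/2$. By (4) and convexity, $(v'',c_*/2)\in K$. By (9), $(v',c_*/2)\in E(z,t)$. Hence $(v',c_*/2)\in E'(z,t)$.

But $(z,t)$ is rigid, so (7) yields $c_*/2\le2\varepsilon$. This contradicts (5). ∎

## 3 Graphical limits, retractions and generators

The three positive assertions of Theorem 1 follow from a single statement.

**Theorem 6.** *Let $X$ be reflexive, let $D\subset X$ be nonempty, closed and convex, and let $R$ be a nonexpansive retraction of $D$ onto $C$. Let $T_t\colon D\to C$, $t\in\mathbb T$, be nonexpansive maps with*
$$\|T_tz-z\|\le\omega(\|z\|)\,t\qquad\forall z\in C,$$
*where $\omega\colon[0,\infty)\to[0,\infty)$ is nondecreasing. Then there is a firmly nonexpansive map $J\colon D\to C$ with the following properties.*

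*(a) If $\xi\in D$ and $z\in C$ satisfy $T_t(z+t(\xi-z))=z$ for all $t\in\mathbb T$, then $J\xi=z$.*

*(b) If $T_t|_C=S(t)$ for a contraction semigroup $S$ on $C$ with $L<\infty$, then $y=J\xi$ satisfies*
$$\|y-S(t)z\|\le\|y-z\|+t[y-z,\xi-y]_\lambda+O(t^2)\qquad(t\in\mathbb T)\tag{10}$$
*for each $\xi\in D$, $z\in C$ and $\lambda\in(0,1]$.*

*Proof.* Fix $z_0\in C$. We use $\Xi:=D$ and
$$r_\xi:=\|\xi-z_0\|+\omega(\|z_0\|),\qquad M_\xi:=2r_\xi+\omega(\|z_0\|+r_\xi),$$
$$B_\xi:=\{y\in D:\|y-z_0\|\le r_\xi\}.$$
The map $R$ retracts $B_\xi$ onto $C_\xi:=C\cap B_\xi$. For $y\in C_\xi$, let $P_t^\xi y:=T_t(y+t(\xi-y))$. Then
$$\|P_t^\xi y-z_0\|\le(1-t)\|y-z_0\|+tr_\xi,\qquad\|P^\xi_ty-y\|\le M_\xi t,$$
so $P_t\in\mathcal F_t$. The first estimate also shows that $z\in C_\xi$ in the situation of (a).

Let $\mathcal N_t$ be the set of those $F\in\mathcal F_t$ which satisfy the following conditions, for all admissible arguments and all $\lambda\in(0,1]$.

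1. $\|F^\xi y-F^\xi y'\|\le e^{-t}\|y-y'\|$.
2. $F^\xi z=z$ for all $(\xi,z)$ as in (a).
3. $\|F^\xi y-F^{\xi'}y'\|\le\|y-y'\|+t[y-y',(\xi-y)-(\xi'-y')]_\lambda+2\Lambda t^2/\lambda$, where $\Lambda=M_\xi+M_{\xi'}$.
4. In the situation of (b): $\|F^\xi y-S(t)z\|\le\|y-z\|+t[y-z,\xi-y]_\lambda+2\Lambda t^2/\lambda$, where $\Lambda=M_\xi+L(z)$.

We have $P_t\in\mathcal N_t$. Conditions 1 and 2 are clear. For $t\le\lambda$, conditions 3 and 4 follow from the nonexpansiveness of $T_t$ and the monotonicity of the bracket in $\lambda$. For $t>\lambda$, they hold because the distance grows by at most $\Lambda t$ and the bracket is at least $-\Lambda$.

All four conditions are closed and are preserved under $F\mapsto RF$. Conditions 1 and 2 obviously pass from $F,G\in\mathcal N_t$ to $FRG$. In conditions 3 and 4, the first step changes the bracket by at most $2\Lambda t/\lambda$, and $L(S(t)z)\le L(z)$. The quadratic error after two steps is therefore at most $6\Lambda t^2/\lambda\le2\Lambda(2t)^2/\lambda$. Hence $(\mathcal N_t)$ is a system.

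Let $U_t$ be given by Theorem 2. By condition 1, $U_t^\xi$ has a unique fixed point in the closed set $C_\xi$. This point does not depend on $t$, since $U_{2t}=U_tU_t$. We call it $J\xi$. Inserting $F=U_t$ into condition 3 and letting $t\to0$ gives
$$[J\xi-J\xi',(\xi-J\xi)-(\xi'-J\xi')]_\lambda\ge0 .$$
So $J$ is firmly nonexpansive. Conditions 2 and 4 give (a) and (b). ∎

*Proof of Theorem 1, (i) ⇒ (ii).* Fix a free ultrafilter on $\mathbb N$, and let $T_tx$ be the weak limit of the bounded sequence $(I+tA_n)^{-1}x$ along it. Since $C$ is weakly closed, $T_t$ maps $X$ nonexpansively into $C$. For $z\in C$ we have $\|T_tz-z\|\le t\sup_n|A_nz|$. Hence a pointwise weak cluster point $R$ of $T_t$ as $t\to0$ is a nonexpansive retraction onto $C$.

Theorem 6 with $D=X$ provides a map $J$, and $A:=J^{-1}-I$ is m-accretive. If $(z,w)$ belongs to the inner graphical limit, then $z\in C$ and $(I+tA_n)^{-1}(z+tw)\to z$. Thus $T_t(z+tw)=z$ for all $t$. By (a), $J(z+w)=z$, that is, $(z,w)\in A$. ∎

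Recall that a retraction $J\colon D\to C$ is *sunny* if $J(J\xi+r(\xi-J\xi))=J\xi$ whenever $r\ge0$ and the argument lies in $D$. The next result contains the implication (i) ⇒ (iii).

**Corollary 7.** *Let $D$ be a closed convex subset of a reflexive space $X$. Every nonexpansive retract $C$ of $D$ is the range of a firmly nonexpansive retraction of $D$. If $X$ is smooth, this retraction is sunny.*

*Proof.* Apply Theorem 6 with $T_t=R$ and $\omega=0$. By (a), $J$ fixes every point of $C$.

Let $X$ be smooth with duality map $j$. Firm nonexpansiveness gives $\langle\xi-J\xi,\,j(J\xi-z)\rangle\ge0$ for $\xi\in D$ and $z\in C$. With $y=J\xi$, $\xi'=y+r(\xi-y)$ and $y'=J\xi'$, we get
$$\langle\xi'-y,\,j(y-y')\rangle\ge0\qquad\text{and}\qquad\langle y'-\xi',\,j(y-y')\rangle\ge0.$$
Adding these inequalities yields $y=y'$. ∎

The recent preprint [15] shows that every nonexpansive self-map of a nonempty bounded closed convex subset of a reflexive space has a fixed point. By [7], this implies that every nonempty fixed point set of a nonexpansive map $D\to D$ is a nonexpansive retract of $D$. Corollary 7 then applies to all such sets. None of our proofs uses [15].

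For the generation theorem we need the theorems of Crandall–Liggett and Bénilan, see [3, Chapter 4] and [4]. If $A$ is m-accretive and $z\in\overline{\operatorname{dom}A}$, then $u(t)=\lim_n(I+\frac tnA)^{-n}z$ exists. It is the unique continuous function with $u(0)=z$ and
$$\|u(t)-y\|\le\|u(s)-y\|+\int_s^t[u(r)-y,-w]_0\,dr\qquad\forall (y,w)\in A,\ 0\le s\le t.\tag{11}$$

*Proof of Theorem 1, (i) ⇒ (iv).* Let $R$ be a nonexpansive retraction of $X$ onto $C$. Apply Theorem 6 with $D=X$ and $T_t=S(t)R$. The operator $A:=J^{-1}-I$ is m-accretive, and $\operatorname{dom}A\subset C$.

Let $z\in C$, $\lambda\in(0,1]$, $y=(I+\lambda A)^{-1}z$ and $w=(z-y)/\lambda$. Then $y=J(y+w)$ and $[y-z,w]_\lambda=-\|y-z\|/\lambda$. The left-hand side of (10) is at least $\|y-z\|-L(z)t$. Letting $t\to0$, we find $\|y-z\|\le\lambda L(z)$. Hence $\overline{\operatorname{dom}A}=C$.

Now let $(y,w)\in A$ be arbitrary and $u(t):=S(t)z$. The function $\|u(\cdot)-y\|$ is Lipschitz. By (10), applied at $u(r)$, its derivative at almost every $r$ is at most $[u(r)-y,-w]_\lambda$ for all $\lambda\in(0,1]$. So $u$ satisfies (11), and the exponential formula follows. ∎

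*Proof of Theorem 1, (iv) ⇒ (iii).* This implication does not use reflexivity. Apply (iv) to the identity semigroup on $C$. By (11), $A\cup\{(z,0)\}$ is accretive for each $z\in C$. Since m-accretive operators are maximal accretive, $0\in Az$. Thus $(I+A)^{-1}$ is a firmly nonexpansive retraction onto $C$. ∎

## 4 Counterexamples in non-reflexive spaces

Let $X$ be non-reflexive. For each $k\in\mathbb N$, it is isomorphic to $\mathbb R^k\times Z$ with a non-reflexive space $Z$. Choose $f\in Z^*$ with $\|f\|=1$ which does not attain its norm, and unit vectors $\gamma_n\in Z$ with
$$\varepsilon_n:=1-f(\gamma_n)\le\sin(2^{-n-1}).$$
The sequence $(\gamma_n)$ has no convergent subsequence.

Our first example shows that (ii) fails. It uses three balls which almost intersect, in the spirit of Konyagin's renorming [13].

**Theorem 8.** *Every non-reflexive Banach space has an equivalent norm and a sequence of everywhere defined m-accretive operators with uniformly bounded ranges, such that the graphical limit exists, is everywhere defined, and has no m-accretive extension.*

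*Proof.* We equip $W:=Z\times\mathbb R$ with the norm $\max\{\|\zeta\|,|f(\zeta)|+|s|\}$. On $X\cong\mathbb R^2\times W$ we use $\|(v,y)\|:=|v|_1+\|y\|$.

Choose $a\in Z$ with $f(a)=2$ and $\|a\|\le3$, and set $g_\pm:=(a,\pm3)$. No $y=(\zeta,s)\in W$ satisfies
$$\|y\|\le1,\qquad\|y-g_+\|\le4,\qquad\|y-g_-\|\le4,\tag{12}$$
since this would imply $\|\zeta\|\le1\le f(\zeta)$. However, the points $c_n:=(\gamma_n,0)$ satisfy $\|c_n\|=1$ and $\|c_n-g_\pm\|=4+\varepsilon_n$.

For $\sigma\in Q:=[-9,9]^2$, let $d_\pm(\sigma):=|\sigma-(\pm4,0)|_1$ and $d:=\min\{d_+,d_-\}$. We define
$$h_n(\sigma):=\frac1{1+\varepsilon_n}\begin{cases}g_\pm+\frac14d_\pm(\sigma)(c_n-g_\pm)&\text{if }d_\pm(\sigma)\le4,\\ \max\{5-d(\sigma),0\}\,c_n&\text{if }d(\sigma)\ge4.\end{cases}$$
The formulas agree on the overlaps, and each of them is 1-Lipschitz for $|\cdot|_1$. Hence so is $h_n$.

With the componentwise set-valued sign function, put
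$$A_n(v,y):=\{(\sigma,h_n(\sigma)):\sigma\in9\operatorname{Sign}v\}.$$
For $\sigma\in9\operatorname{Sign}v$ and $\sigma'\in9\operatorname{Sign}v'$, we have
$$|v-v'+\lambda(\sigma-\sigma')|_1=|v-v'|_1+\lambda|\sigma-\sigma'|_1 .$$
Therefore $A_n$ is accretive. The resolvent equation can be solved first for $(v,\sigma)$ and then for $y$, so $A_n$ is m-accretive.

The coefficient of $c_n$ in $h_n(\sigma)$ vanishes precisely on $\Sigma:=\{(\pm4,0)\}\cup\{d\ge5\}$. Since $(c_n)$ has no convergent subsequence, the inner and outer graphical limits both equal
$$A_\infty(v,y)=\{(\sigma,h(\sigma)):\sigma\in\Sigma\cap9\operatorname{Sign}v\},$$
where $h(\pm4,0)=g_\pm$ and $h=0$ on $\{d\ge5\}$. The set $\{d\ge5\}$ contains $(0,1)$ and the boundary of $Q$. In particular, $A_\infty$ is everywhere defined.

Suppose that $A\supset A_\infty$ is m-accretive. Then $(x,-x)\in A$ for some $x=(v,y)$.

If $v\ne0$, let $\sigma:=9\operatorname{sign}v\in\partial Q$ and compare with $((v/2,0),(\sigma,0))\in A_\infty$. Accretivity requires
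$$|v/2-\lambda(v+\sigma)|_1+(1-\lambda)\|y\|\ge|v/2|_1+\|y\|,$$
which fails for small $\lambda>0$. Hence $v=0$.

For $\sigma\in\Sigma$, we now compare with $((0,-h(\sigma)),(\sigma,h(\sigma)))\in A_\infty$ and take $\lambda=1$. This gives $\|y+h(\sigma)\|\le|\sigma|_1$. The choices $\sigma=(0,1)$ and $\sigma=(\pm4,0)$ show that $-y$ satisfies (12), a contradiction. ∎

The second example adapts the device of [18] of attaching a new vector to each dyadic scale. It shows that (iii) fails, and so completes the proof of Theorem 1.

**Theorem 9.** *Every non-reflexive Banach space has an equivalent norm and a closed convex nonexpansive retract which is not the range of a firmly nonexpansive retraction.*

*Proof.* For $x=(v,s,\zeta)\in\mathbb R^2\times Z$, we write $\eta:=v+f(\zeta)$ and set
$$\|x\|:=\max\Big\{|v|+\|\zeta\|,\ \big(v^2+s^2+\tfrac19\eta^2\big)^{1/2}\Big\},\qquad C:=\{v=0,\ |s|\le1\}.$$
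For $v\neq0$, let $\gamma(v):=\gamma_n$, where $n\ge1$ is minimal with $2^{-n}\le|v|$. Let $\alpha(v):=\frac12\min\{|v|,1\}$, so that $0\le1-f(\gamma(v))\le\sin\alpha(v)$. With the projection $\kappa$ of $\mathbb R$ onto $[-1,1]$, we define a retraction onto $C$ by
$$R(v,s,\zeta):=\Big(0,\ \kappa(s)\cos\alpha(v),\ \zeta+\int_0^v\gamma(r)\,dr\Big).$$

To see that $R$ is nonexpansive, we differentiate it along a line with unit direction $(\dot v,\dot s,\dot\zeta)$. The derivative exists almost everywhere. The first term in its norm is $\|\dot\zeta+\dot v\gamma(v)\|\le1$.

For the second term, put $a:=|\dot v|$, $b:=|\dot s|$ and $\varrho:=(1-\dot\eta^2/9)^{1/2}$. Then $|\dot\eta|\le1$, $\varrho^2\ge\frac89$ and $a^2+b^2\le\varrho^2$. The square of the second term is at most
$$\big(b\cos\alpha+\tfrac12a\sin\alpha\big)^2+\tfrac19\big(|\dot\eta|+a\sin\alpha\big)^2.$$
By the Cauchy–Schwarz inequality, the first summand is bounded both by $\varrho^2-\frac34a^2$ and by $\varrho^2-\frac34\varrho^2\sin^2\alpha$. Hence it is at most $\varrho^2-\frac34\varrho a\sin\alpha$. The second summand is at most $\frac19\dot\eta^2+\frac13a\sin\alpha$. Since $\frac34\varrho\ge\frac13$, the sum is at most $1$.

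Suppose that $J$ is a firmly nonexpansive retraction onto $C$. Let $x:=(\frac12,0,0)$ and $Jx=(0,s,\zeta)$. Then $|s|\le\|x\|<1$. As $z$ ranges over $C$, the vectors $Jx-z$ therefore fill a neighborhood of $0$ in the hyperplane $\{v=0\}$. Firm nonexpansiveness and scaling give
$$\|p+\lambda(x-Jx)\|\ge\|p\|\qquad\forall p\in\{v=0\},\ \lambda\in\mathbb R.\tag{13}$$

Near $p=(0,1,\zeta_0)$ with $\|\zeta_0\|<1$, the norm equals its second term. Differentiating (13) at $\lambda=0$ gives
$$-s+\tfrac19f(\zeta_0)\big(\tfrac12-f(\zeta)\big)=0$$
for all such $\zeta_0$. Hence $s=0$ and $f(\zeta)=\frac12$.

Near $p=(0,0,\zeta)$, the norm equals its first term. For small $\lambda>0$, (13) reads $\frac\lambda2+(1-\lambda)\|\zeta\|\ge\|\zeta\|$, so $\|\zeta\|\le\frac12$. Thus $f$ attains its norm at $2\zeta$, a contradiction. ∎

The boundedness assumptions in Theorem 1 (ii) and (iv) provide the weakly compact set $K_0$ of velocities in Section 2. We do not know whether they can be omitted in a general reflexive space.
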